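\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}

\title{Optimal Decomposable Families of Itemsets:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A large collection of itemsets can be summarized by a subfamily that forms a
junction tree of low entropy. Tatti and Heikinheimo build such a tree
greedily, one level at a time. Their main theorem says that a round is optimal
when all its candidates are available at its start. We give a short,
self-contained proof that replaces their analysis of competing junction trees
by a count: $m$ maximal sets of size $n+1$ in a decomposable family cover at
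least $n+m$ items, while $m$ candidates forming a cycle cover at most $n+m-1$.
We also determine the range in which the theorem is true. It holds as stated
for rounds $n \le 2$. For $n \ge 3$ it holds when the new maximal sets of the
competing family have size $n+1$, as the original proof tacitly assumes.
Without this assumption it is false for every $n \ge 3$.
\end{abstract}

\section{Introduction}

Mining frequent itemsets~\cite{ais} typically returns far more patterns than
anyone can read. Tatti and Heikinheimo~\cite{th} proposed keeping only a
decomposable subfamily, that is, one whose maximal sets can be arranged in a
junction tree. Such a family is a model of the data, and the lower its entropy,
the better it fits. Their algorithm \textsc{SearchTree} grows the family in
rounds, and the $n$th round greedily adds sets of size $n+1$. Its main
guarantee~\cite[Theorem~3]{th} is that a round is optimal if all candidates of
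size $n+1$ are available when the round begins.

In this note we prove that guarantee by counting items. The candidates of a
round are the edges of a graph, and the algorithm picks a heaviest forest in
this graph. The crux is to show that no decomposable competitor can do better
by using a cycle.

For a small example, suppose that the first round has produced the pairs $ab$,
$ac$, and $ad$. The candidates $abc$, $acd$, and $abd$ link these pairs in a
cycle, and together they cover four items. In a junction tree, however, each
maximal set brings in an item not seen before, so three maximal triples need
five items. Hence no decomposable family has all three as maximal sets. The
same count rules out every cycle in every round.

The proof in~\cite{th} takes a longer route. It first characterizes when a
single set can be added to a junction tree, by rearranging a hypothetical
junction tree of the enlarged family so that it contains a prescribed path. It
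then asserts that this argument survives the addition of further sets. The
count needs none of these steps, since it applies to the whole competitor at
once. The characterization becomes a by-product. We keep from~\cite{th} the
reduction to Kruskal's algorithm, and supply its details.

The statement itself needs one correction. It allows competitors that gain
maximal sets of size less than $n+1$, although the proof in~\cite{th} accounts
only for sets of size $n+1$. We show that such competitors do not exist for
$n \le 2$, and that they can beat the algorithm for every $n \ge 3$. So for
$n \ge 3$ we prove the theorem with these competitors excluded, and disprove
the unrestricted wording.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:model} states
the counting lemma. The algorithm and the theorems appear in
Section~\ref{sec:algorithm}. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conclusions} concludes. The
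proofs are in the Appendix.

\section{Preliminaries and Notations}
\label{sec:prel}

We mostly use the notation of~\cite{th}. A \emph{binary dataset} over a finite
set $A$ of \emph{items} is a nonempty finite collection of vectors in
$\set{0,1}^A$, and $q$ denotes its empirical distribution. An \emph{itemset}
is a subset of $A$, and we write $abc$ for $\set{a,b,c}$. The \emph{entropy}
of an itemset $X$ is
\[
H(X) = -\sum_{v \in \set{0,1}^X} q(X=v)\log q(X=v),
\]
with natural logarithms and $0\log 0 = 0$. In particular, $H(\emptyset)=0$.

A family of itemsets is \emph{downward closed} if it contains all subsets of
its members. The family \emph{generated} by some itemsets consists of all
their subsets. Maximality of a member always refers to inclusion.

\section{Counting Items in Decomposable Families}
\label{sec:model}

This section recalls junction trees and states the inequality behind our proof.

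Consider a tree whose nodes, called \emph{cliques}, are labelled by itemsets.
It is a \emph{junction tree} if the cliques containing any given item form a
connected subtree. Equivalently, every clique on the path between cliques $X$
and $Y$ contains $X \cap Y$. The \emph{separator} of an edge is the
intersection of its two ends. We allow empty separators, so that the forests
of~\cite{th} become trees. A family is \emph{decomposable} if it is generated
by the cliques of a junction tree.

If a clique is contained in another clique, then it is contained in its
neighbor on the path between them, and contracting it into that neighbor gives
a junction tree of the same family. We call the exhaustive use of this
operation \emph{purging}. The cliques of a purged tree are the maximal members
of the family, each occurring once.

The entropy of a junction tree $\T$ is
\[
H(\T) = \sum_{\text{cliques } C} H(C) \;-\; \sum_{\text{edges } (C,C')} H(C \cap C').
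\]
It depends only on the family $\G$ generated by $\T$, so we also denote it by
$H(\G)$. Indeed, define $h$ recursively by $H(C) = \sum_{Z \subseteq C} h(Z)$.
The cliques containing a given $Z \in \G$ form a subtree, which has one more
node than it has edges. Hence
\begin{equation}
\label{eq:additive}
H(\T) = \sum_{Z \in \G} h(Z).
\end{equation}

\begin{lemma}
\label{lem:count}
In a decomposable family, any $m \ge 1$ distinct maximal members of size $n+1$
cover at least $n+m$ items.
\end{lemma}

\section{Finding Trees with the Lowest Entropy}
\label{sec:algorithm}

This section recalls \textsc{SearchTree}~\cite{th} and states the results. The
input is a dataset and a downward closed family $\F$ that contains all
singletons.

\subsection{Definition of the Algorithm}

The initial tree $\T_0$ consists of the singletons, connected arbitrarily.
Round $n \ge 1$ turns a purged junction tree $\T_{n-1}$ with cliques of size at
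most $n$ into a purged junction tree $\T_n$ with cliques of size at most $n+1$.
We write $\G_n$ for the family generated by $\T_n$.

Let $e=(X,Y)$ be an unordered pair of cliques of size $n$ whose \emph{union}
$V = X \cup Y$ has size $n+1$. Its \emph{weight} is
\[
w(e) = H(X) + H(Y) - H(X \cap Y) - H(V).
\]
This is a conditional mutual information, so $w(e) \ge 0$. We say that $e$
\emph{passes} if the path from $X$ to $Y$ in the current tree has an edge whose
separator has size $n-1$. (In~\cite{th}, $X$ and $Y$ are then called
$n-1$-connected.) To \emph{join} a passing pair, delete such an edge and add
$V$ as a clique adjacent to $X$ and $Y$. Round $n$ proceeds as follows.

\begin{enumerate}
\item \textbf{Generate:} Let $G_n$ be the graph on the cliques of size $n$ in
$\T_{n-1}$ in which $X$ and $Y$ are adjacent if $X \cup Y$ is a member of $\F$
of size $n+1$. Put its edges in a queue.

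\item \textbf{Augment:} While the queue is nonempty, remove a heaviest pair
$(X,Y)$, breaking ties arbitrarily. If it passes, join it, and attach each
subset $W \ne X,Y$ of size $n$ of its union $V$ as a leaf next to $V$. For each
such $W$, queue the pairs $(W,Z)$, where $Z$ is a clique of size $n$ and
$W \cup Z \ne V$ is a member of $\F$ of size $n+1$.

\item \textbf{Purge:} Purge the tree to obtain $\T_n$.
\end{enumerate}

Throughout, $G_n$ means the graph built in Step~1. Attaching the leaves and
purging preserve the junction property, the family, and the entropy. The next
two lemmas describe the joins. The first is essentially contained
in~\cite[Theorems~1--2]{th}, and the second is stated there without proof.

\begin{lemma}
\label{lem:join}
Joining a passing pair $e=(X,Y)$ gives a junction tree and lowers the entropy
by $w(e)$. The new clique meets every other clique in a subset of $X$ or in a
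subset of $Y$.
\end{lemma}

\begin{lemma}
\label{lem:test}
Suppose that, starting from $\T_{n-1}$, a set $E$ of edges of $G_n$ has been
joined in some order. Then an edge $(X,Y)$ of $G_n$ passes if and only if $E$
contains no path from $X$ to $Y$.
\end{lemma}

\subsection{Optimality of a Round}

Call round $n$ \emph{complete} if every member of $\F$ of size $n+1$ is the
union of an edge of $G_n$. This is the hypothesis of~\cite[Theorem~3]{th}. A
\emph{competitor} for round $n$ is a decomposable family $\U$ with
$\G_{n-1} \subseteq \U \subseteq \F$ whose members have size at most $n+1$.

\begin{theorem}
\label{thr:main}
If round $n$ is complete, then $H(\G_n) \le H(\U)$ for every competitor $\U$
such that
\begin{equation}
\label{eq:level}
\text{every maximal member of $\U$ outside $\G_{n-1}$ has size $n+1$.}
\end{equation}
For $n \le 2$, every competitor satisfies~\eqref{eq:level}.
\end{theorem}

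The family $\G_n$ is itself a competitor satisfying~\eqref{eq:level}, so it
attains the minimum. The first round is always complete, and so we recover the
theorem of Chow and Liu~\cite{chowliu}.

\begin{corollary}
The family $\G_1$ has the lowest entropy among the decomposable subfamilies of
$\F$ that cover $A$ and have members of size at most $2$.
\end{corollary}

Condition~\eqref{eq:level} is absent from the statement in~\cite{th}. It cannot
be dropped in any round after the second.

\begin{theorem}
\label{thr:sharp}
For every $n \ge 3$ there are a dataset and a family $\F$ such that, however
ties are broken, round $n$ is complete, $\F$ is itself a competitor, and
$H(\F) < H(\G_n)$.
\end{theorem}

\begin{example}
For $n=3$, the family $\F$ is generated by $abcd$ and $ade$. With suitable
data, the maximal sets are $ab, bc, cd, de$ after the first round and
$abc, bcd, de$ after the second. The third round is complete and yields
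$abcd, de$. Adding $ade$ would now be legal and would lower the entropy, but
the round for triples is over.
\end{example}

The statement in~\cite{th} names the trees before and after the round $\T_n$
and $\T_{n+1}$. We have aligned the indices with the algorithm. This does not
affect the counterexample, in which the family never changes after round $n$.

Lemma~\ref{lem:count} also gives a quick proof that the test used by the
algorithm is exact, which is~\cite[Theorem~1]{th}. We do not need this for
Theorem~\ref{thr:main}.

\begin{theorem}
\label{thr:legal}
Let $\T$ be a junction tree with distinct cliques of size at most $n+1$. Let
$X$ and $Y$ be cliques of size $n$ whose union $V$ has size $n+1$ and is not
already a clique. Then $V$ and the cliques of $\T$ generate a decomposable
family if and only if $(X,Y)$ passes.
\end{theorem}

\section{Related Work}
\label{sec:related}

The closest work is that of Tatti and Heikinheimo~\cite{th}. The algorithm, the
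optimality statement, and the plan of comparing forests by means of Kruskal's
algorithm~\cite{kruskal} are theirs, and for $n=1$ the plan goes back to Chow
and Liu~\cite{chowliu}. Their theorem on boolean queries is a separate
application that we do not treat. Maximum spanning trees are also used level by
level to select vine copulas~\cite{dissmann}, and Kov\'acs and
Sz\'antai~\cite{kovacs} describe vines as sequences of junction trees.

Single additions that preserve decomposability were characterized by Giudici
and Green~\cite{giudici} and by Deshpande et al.~\cite{deshpande}, who also
give the resulting change in entropy. Green and Thomas~\cite{green} describe
the corresponding moves on junction trees, and Tatti~\cite{tatti10} gives a
criterion in terms of itemsets. Lemma~\ref{lem:join} and
Theorem~\ref{thr:legal} belong to this line of work. These criteria concern one
addition at a time, whereas we exclude a cycle directly from the final family.

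The idea of Lemma~\ref{lem:count} is classical. It is a standard way to show
that a chordal graph has no more maximal cliques than vertices;
see~\cite{blair} for background and~\cite[Theorem~20]{tatti10} for this bound
in terms of itemsets. What we add is its use against cycles of candidates,
together with the analysis of condition~\eqref{eq:level}.

\section{Conclusions and Future Work}
\label{sec:conclusions}

A complete round of \textsc{SearchTree} is optimal because a cycle of
candidates covers too few items to fit into a junction tree. The guarantee
holds against all competitors in the first two rounds. In later rounds it holds
against those that add only sets of the current size and their subsets, and it
can fail otherwise, since a large set may make a smaller one legal. It would be
interesting to know what can be guaranteed for a variant of the algorithm that
returns to lower levels.

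\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:count}}

Root a purged junction tree of the family at one of the $m$ sets, and list the
$m$ sets by nondecreasing depth. The first has $n+1$ items. Each later set is
maximal, so it has an item missing from its parent. By the junction property,
this item occurs only in that set and its descendants, hence in no set listed
earlier. This gives at least $(n+1)+(m-1)$ items. \qed

\subsection*{Proof of Lemma~\ref{lem:join}}

The deleted separator contains $X \cap Y$ and has size $n-1$, so it equals
$X \cap Y$. The deletion therefore splits only the subtrees of the items in
$X \cap Y$, and the path $X,V,Y$ reconnects each of them. Every item of $V$
lies in one of its neighbors $X$ and $Y$, so the result is a junction tree.

We have added the clique $V$ and the separators $X$ and $Y$, and removed the
separator $X \cap Y$. This changes the entropy by $-w(e)$. The last claim holds
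because every path leaving $V$ goes through $X$ or $Y$. \qed

\subsection*{Proof of Lemma~\ref{lem:test}}

The separators of $\T_{n-1}$ have size at most $n-1$, since its cliques are
distinct sets of size at most $n$. The tree edges created during the round have
separators of size $n$, so they are never deleted. Apart from attached leaves,
they form a copy of $E$ with each edge subdivided by its union.

Every separator on the path from $X$ to $Y$ contains $X \cap Y$, and so has
size at least $n-1$. Hence $(X,Y)$ fails exactly when this path consists of
created edges, that is, when $E$ contains a path from $X$ to $Y$. \qed

\subsection*{Proof of Theorem~\ref{thr:main}}

\paragraph{The competitor is a forest.}
For each member of $\U$ of size $n+1$, use completeness to choose one edge of
$G_n$ with that union. Let $E$ be the set of chosen edges, and suppose that it
contains a cycle $X_1,\ldots,X_m$. The set $X_1$ has $n$ items, and each later
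$X_i$ has just one item outside $X_{i-1}$. So the cycle covers at most $n+m-1$
items. The unions of its edges cover the same items and are $m$ distinct
maximal members of $\U$ of size $n+1$. This contradicts Lemma~\ref{lem:count}.

Thus $E$ is a forest, and by Lemma~\ref{lem:test} we can join all its edges,
starting from $\T_{n-1}$. By~\eqref{eq:level} the resulting family is $\U$, and
Lemma~\ref{lem:join} gives
\[
H(\U) = H(\G_{n-1}) - w(E), \qquad \text{where } w(E) = \sum_{e \in E} w(e).
\]

\paragraph{The algorithm picks a heaviest forest.}
Let $e=(X,Y)$ and $e'$ be distinct edges of $G_n$, with unions $V$ and $V'$.
Lemma~\ref{lem:test} allows us to join $e'$ and then $e$ in $\T_{n-1}$, so
$V \cap V'$ lies in $X$ or in $Y$ by Lemma~\ref{lem:join}. By completeness, a
leaf $W$ attached to $V$ therefore lies in no other member of $\F$ of size
$n+1$. Hence Step~2 never adds a pair to the queue.

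By Lemma~\ref{lem:test}, the round thus scans the edges of $G_n$ in order of
nonincreasing weight and keeps those that close no cycle. This is Kruskal's
algorithm~\cite{kruskal}, which for nonnegative weights returns a forest $E^*$
of maximum weight.\footnote{For each $t \ge 0$, the kept edges heavier than $t$
form a maximal, hence a largest, forest among all edges heavier than $t$.
Integrating their number over $t \ge 0$ gives $w(E^*) \ge w(E)$ for every
forest $E$.} Consequently
\[
H(\G_n) = H(\G_{n-1}) - w(E^*) \le H(\G_{n-1}) - w(E) = H(\U).
\]

\paragraph{The first two rounds.}
All singletons belong to $\G_{n-1}$. So for $n \le 2$,
condition~\eqref{eq:level} can fail only if $n=2$ and some pair
$xy \notin \G_1$ is maximal in $\U$. This pair was rejected in the first round,
so by Lemma~\ref{lem:test} it lies on a cycle in the graph formed by the pairs
in $\U$. Let $B$ be the set of items of a shortest cycle through $xy$. This
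cycle has no chord, and $B \notin \U$ because $xy$ is maximal. Hence its
$\abs{B}$ pairs are maximal in the family $\set{Z \in \U : Z \subseteq B}$.
That family is decomposable, as we see by intersecting every clique of a
junction tree of $\U$ with $B$. But the $\abs{B}$ pairs cover only $\abs{B}$
items, contrary to Lemma~\ref{lem:count}. \qed

\subsection*{Proof of Theorem~\ref{thr:sharp}}

Let $A = \set{0,\ldots,n+1}$, and let $\F$ be generated by
$P = \set{0,\ldots,n}$ and $R = \set{0,n,n+1}$. It is decomposable because it
has only two maximal members. By an \emph{interval} we mean a member of $\F$
consisting of consecutive integers. Let $\M$ consist of $R$ and all intervals
of size at least $2$, and set
\[
q(v) = 2^{-\abs{A}}\Bigl(1 + \varepsilon \sum_{M \in \M} \chi_M(v)\Bigr),
\qquad \chi_M(v) = \prod_{i \in M} (-1)^{v_i}.
\]
For small rational $\varepsilon > 0$ this is the empirical distribution of a
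dataset. Marginalizing to $Z$ removes the terms with $M \not\subseteq Z$. Under
the uniform distribution the $\chi_M$ are orthonormal with mean zero, so the
expansion $(1+t)\log(1+t) = t + t^2/2 + O(t^3)$ gives
\[
H(Z) = \abs{Z}\log 2 - \frac{\varepsilon^2}{2}\abs{\set{M \in \M : M \subseteq Z}} + O(\varepsilon^3).
\]
By~\eqref{eq:additive}, every decomposable family $\G$ covering $A$ satisfies
\begin{equation}
\label{eq:score}
H(\G) = \abs{A}\log 2 - \frac{\varepsilon^2}{2}\abs{\G \cap \M} + O(\varepsilon^3).
\end{equation}
There are finitely many families. By Lemma~\ref{lem:join}, we can therefore
take $\varepsilon$ so small that a passing pair whose join adds a member of
$\M$ is always heavier than a passing pair whose join does not.

We claim that for $0 \le k \le n$ the family $\G_k$ is generated by the
intervals of size at most $k+1$. This is clear for $k=0$, so let $k \ge 1$ and
assume it for $k-1$. The nodes of $G_k$ are the intervals of size $k$. The
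intervals of size $k+1$ are the unions of the edges of a path $L$ in $G_k$,
which visits every node except $\set{n,n+1}$ when $k=2$.

Suppose that only edges of $L$ have been joined so far in round $k$. Each
remaining edge of $L$ passes by Lemma~\ref{lem:test}, and its join adds a
member of $\M$. No other pair adds one. Indeed, the union of such a pair would
be either a missing interval of size $k+1$, or the set $R$, which is maximal in
$\F$. In the first case no clique contains both endpoints of the interval, so
the pair is an edge of $L$. In the second case $k=2$, and $\set{0,n}$ or
$\set{0,n+1}$ would be a clique. This is impossible, as neither lies in an
interval of size at most $3$ when $n \ge 3$.

Hence the algorithm joins all of $L$ before any other pair. After that, the
cliques of size $k$ are linked to each other by separators of size $k$. The
only exception is $\set{n,n+1}$ when $k=2$, and it belongs to no queued pair,
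since the union would have to be $R$. So no further pair passes, which proves
the claim.

Round $n$ is complete, because $P$ is the only member of $\F$ of size $n+1$ and
is the union of two intervals of size $n$. The family $\F$ is a competitor and
contains all of $\M$, whereas $R \notin \G_n$. For small $\varepsilon$,
Eq.~\eqref{eq:score} gives $H(\F) < H(\G_n)$. \qed

\subsection*{Proof of Theorem~\ref{thr:legal}}

If $(X,Y)$ passes, apply Lemma~\ref{lem:join}. Otherwise, every separator on
the path from $X$ to $Y$ properly contains $X \cap Y$, and so has at least $n$
items. As we walk along the path from $X$, a clique of size $n+1$ therefore
brings at most one new item, and a smaller clique brings none. If the path has
$j$ cliques of size $n+1$, it thus covers at most $n+j$ items, and these
include the items of $V$. Together with $V$, we have $j+1$ distinct maximal
sets of size $n+1$ on at most $n+j$ items. By Lemma~\ref{lem:count}, the
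enlarged family is not decomposable. \qed

\end{document}
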